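# SPLICE: Guaranteed Solver-Free Maximum Entropy Constrained Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) must often respect hard constraints that span a whole trajectory. Provable maximum entropy methods handle them with an NP oracle, or with an explicit automaton or grammar. We show that the demonstrations can replace both. Our algorithm, SPLICE, repeatedly exchanges a time segment between two demonstrations and keeps the exchange if a black-box checker accepts both results. If the constraint has a small context-free grammar, then polynomially many demonstrations and exchanges give a generator that is close to the demonstrator in total variation. The grammar may be ambiguous, and it is neither given nor learned. The generator never violates the constraint, needs no transition model, and works for every Markov reward. We also compute trajectory likelihoods and recover the reward in polynomial time. For finite-state constraints, a variant uses the minimax number of demonstrations up to a logarithm.

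## 1 INTRODUCTION

Inverse Reinforcement Learning (IRL) infers what a demonstrator wants from what the demonstrator does. In maximum entropy IRL [Ziebart et al., 2008], the probability of a trajectory grows exponentially with its reward.

In this paper we study hard constraints that couple many time steps. A tethered robot, for instance, must come home without winding its cable around an obstacle. No single move is forbidden, yet most trajectories are infeasible, and dynamic programming over the states no longer applies.

Ding and Xue [2022] addressed such constraints with X-MEN, which draws trajectories by XOR sampling at every gradient step. Each draw calls an NP oracle, and the dynamics must be known. They listed model-free guarantees and deep reward representations as future work. The oracle looks hard to avoid, because finding even one feasible trajectory is NP-hard. An IRL agent, however, starts with many feasible trajectories. We ask whether these can do the work of the oracle.

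We propose **SPLICE**, which recombines demonstrations and consults the constraint only to check complete trajectories. It ***provably imitates the demonstrator in polynomial time under every context-free constraint, without knowing the grammar, the reward or the dynamics***. Our contributions are:

- We prove that checked segment exchanges turn polynomially many demonstrations into an accurate generator. It is enough that some small grammar describes a feasible subset containing most of the demonstrator's probability.
- Under the same assumption, we estimate normalized likelihoods to small relative error. With known dynamics, an exact grammar and nondegenerate features, this reaches the global optimum of the population likelihood in polynomial time.
- For constraints given by an unknown nondeterministic automaton with $m$ edges, we show that $\tilde O(m/\epsilon^2)$ demonstrations suffice. This is optimal up to a logarithm, even if the automaton is known.

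## 2 INVERSE REINFORCEMENT LEARNING

Consider a Markov Decision Process with finite state and action sets $\mathcal S,\mathcal A$, initial distribution $d_0$, transition function $T$ and horizon $H$. We write a trajectory as a string of $H$ letters $\tau_t=(s_t,a_t,s_{t+1})$ from $\Sigma=\mathcal S\times\mathcal A\times\mathcal S$. Shorter trajectories are padded with an absorbing state.

### 2.1 Maximum Entropy IRL

Let $R(\tau)=\sum_tR_t(s_t,a_t)$ and $D(\tau)=d_0(s_1)\prod_tT(s_{t+1}\mid s_t,a_t)$. The functions $R_t$ are arbitrary, so they may include a discount or be neural networks. Following Ding and Xue [2022], the demonstrations $X=(X_1,\dots,X_N)$ are independent draws from

$$P(\tau)=\frac1Z\,e^{R(\tau)}D(\tau)I_C(\tau),$$

where $I_C$ indicates that the constraint $C$ holds.

Let $\mathcal F\subseteq\Sigma^H$ be the set of strings that satisfy $C$ and whose consecutive letters agree on their shared state. Then

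$$P(x)=\frac{w(x)\,\mathbf 1[x\in\mathcal F]}{w(\mathcal F)},\qquad w(x)=\prod_{t=1}^Hw_t(x_t),\tag{1}$$

for some weights $w_t\ge0$. The weight of a partial string is the product over its positions, and the weight of a set is the sum over its members. We write $w|_E$ for the distribution on $E$ proportional to $w$. Our theorems hold for every distribution of the form (1).

The learner knows $X$ and has a **checker** that tests membership in $\mathcal F$. It does not know $w$. We only check strings whose letters occur at the same positions in demonstrations, so we may discard letters of weight zero.

A generator has an output distribution $\hat P_X$, conditional on $X$. The goal is to make $\mathrm{TV}(\hat P_X,P)$ small. Replaying demonstrations does not achieve this, since $P$ may be spread over exponentially many trajectories.

### 2.2 IRL with Hidden Multi-state Structure

Fix a family $\mathcal B$ of nonempty subsets of $[H]$, called *blocks*. The main case is the family of all time intervals, for which $|\mathcal B|\le H^2$.

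**Definition 1.** A *block grammar* $G$ has nonterminals $g$, each with a block $B_g\in\mathcal B$. The start nonterminal has block $[H]$. There are two kinds of rules:

- $g\to\sigma$, where $B_g$ is a singleton and $\sigma\in\Sigma$;
- $g\to g'g''$, where $B_g$ is the disjoint union of $B_{g'}$ and $B_{g''}$.

The yield $Y_\rho$ of a rule $\rho$ is $\{\sigma\}$ or $Y_{g'}\times Y_{g''}$, respectively. The yield $Y_g\subseteq\Sigma^{B_g}$ is the union of the yields of the rules for $g$. The language $L(G)$ is the yield of the start nonterminal. The size of $G$ is its number of rules.

These are decomposable circuits [Darwiche, 2001] with scopes in $\mathcal B$. A string may have many parse trees. Suppose $C$ has a context-free grammar with $\gamma$ rules in Chomsky normal form. Labeling each nonterminal with an interval and its two boundary states gives a block grammar for $\mathcal F$ of size $O(\gamma H^3|\mathcal S|^3)$.

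**Assumption $(m,\eta)$.** There is a block grammar $G$ of size at most $m$ with $L(G)\subseteq\mathcal F$ and $P(L(G))\ge1-\eta$.

The grammar is used only in the analysis.

## 3 SPLICING MAXIMUM ENTROPY IRL

Two feasible strings are *exchangeable at $B$* if swapping their letters on $B$ gives two feasible strings. Such a swap leaves $w(x)w(x')$ unchanged, whatever the reward and the dynamics are. Algorithm 1 therefore preserves the joint distribution $\pi=P^{\otimes N}$ of the demonstrations.

> **Algorithm 1: SPLICE**
>
> **Input:** demonstrations $X_1,\dots,X_N$, checker, blocks $\mathcal B$, number of steps $K$.
>
> 1. Set $(z_1,\dots,z_N)\leftarrow(X_1,\dots,X_N)$.
> 2. **for** $K$ steps **do**
>    - Draw $(i,j,B)$ uniformly from $[N]^2\times\mathcal B$.
>    - If $z_i,z_j$ are exchangeable at $B$, swap their letters on $B$ with probability $1/2$.
> 3. **return** $z_i$ for a uniformly random $i$.

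Every output satisfies the constraint. Independent runs from the same demonstrations give independent draws from $\hat P_X$.

### 3.1 Converge to the Demonstrator in Polynomial Time

**Theorem 1 (main).** *Suppose Assumption $(m,\eta)$ holds and $0<\epsilon<1$. If*

$$N\ge\max\Big\{\frac{48H^2m^2}{\epsilon},\frac{36Hm}{\epsilon^2}\Big\},\qquad K\ge\frac{200H^3N^3|\mathcal B|\ln|\Sigma|}{\epsilon^2},$$

*then the output distribution of SPLICE satisfies*

$$\mathbb E_X\,\mathrm{TV}(\hat P_X,P)\le\eta+\epsilon .$$

The bound does not involve the scale of the reward, the transition probabilities or the fraction of trajectories that are feasible.

The main challenge is that the Markov chain on populations does not mix. It conserves every letter count, and it may have further hidden invariants. Ambiguity adds a second difficulty, because $P$ weights strings and not parse trees.

We show instead that the chain *forgets any typical trajectory planted in the population*. By reversibility, this is equivalent to the theorem. A typical trajectory can be assembled by $2H-2$ legal swaps, using one donor for each node of its parse tree. The donors and the partly assembled pieces are hard to detect in a large population. An entropy argument then shows that the distant future of the chain is almost unaffected by these swaps. The proof is in Appendix A.

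### 3.2 Recover the Likelihood and the Reward

Demonstrations and a checker also give the normalized probability of a trajectory, even when it is exponentially small.

**Theorem 2.** *Suppose Assumption $(m,\eta)$ holds and $0<\epsilon,\delta<1$. There is an algorithm that, given $x\sim P$, independent demonstrations and the checker, outputs $\ell$ with*

$$\Pr\big[\,|\ell-\ln P(x)|\le\epsilon\,\big]\ge1-\eta-\delta .$$

*Its running time and its numbers of demonstrations and checks are polynomial in $H$, $m$, $|\mathcal B|$, $\ln|\Sigma|$, $1/\epsilon$ and $1/\delta$.*

The algorithm writes $P(x)$ as a telescoping product along a bracketing of $x$, and estimates each factor by exchanges (Appendix B). A linear program then finds the reward.

**Corollary 1.** *Suppose also that $\eta=0$, that $D$ is known, and that $R(\tau)=\theta^{*\top}f(\tau)$ for known additive features $f(\tau)\in\mathbb R^d$. In time polynomial in $d$ and the parameters above, one can find $(\hat\theta,\hat b)$ such that, with probability at least $1-\delta$,*

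$$\Pr_{\tau\sim P}\Big[\big|(\hat\theta^\top f(\tau)-\hat b)-(R(\tau)-\ln Z)\big|>2\epsilon\Big]\le\delta .$$

*If moreover $\|f\|\le F$, $\mathrm{Cov}_P(f)\succeq\lambda I$ and $\delta\le\lambda/(8F^2)$, then on the same event*

$$\|\hat\theta-\theta^*\|\le4\epsilon/\sqrt\lambda,\qquad \mathrm{KL}(P_{\theta^*}\|P_{\hat\theta})\le8F^2\epsilon^2/\lambda .$$

The last quantity is the optimality gap in the population version of X-MEN's objective. Section 5.2 shows that bounding it is NP-hard without the covariance condition.

### 3.3 Reach the Optimal Sample Size for Finite-State Constraints

A *layered automaton* is a directed graph with layers $0,\dots,H$ whose edges join consecutive layers and carry letters. It accepts the label sequences of its paths from layer $0$ to layer $H$. A nondeterministic automaton for $C$ with $W$ states gives one for $\mathcal F$ with at most $HW^2|\Sigma|$ edges.

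In this case we replace step 2 of Algorithm 1 by a single sweep. For $t=1,\dots,H$, form the bipartite graph that joins $i$ to $j$ when the first $t-1$ letters of $z_i$, followed by the remaining letters of $z_j$, form a feasible string. Reassign the suffixes by a uniformly random perfect matching of this graph.

**Theorem 3.** *If $\mathcal F$ is the language of a layered automaton with $m$ edges, then the sweep satisfies*

$$\mathbb E_X\,\mathrm{KL}(\hat P_X\|P)\le\frac{m\ln(N+1)}N .$$

A perfect matching of a bipartite graph can be sampled within total variation $\zeta$ of uniform in time polynomial in $N$ and $\ln(1/\zeta)$ [Jerrum et al., 2004]. By Pinsker's inequality, $\tilde O(m/\epsilon^2)$ demonstrations therefore give total variation error $\epsilon$ in polynomial time. Conversely, $\Omega(m/\epsilon^2)$ demonstrations are necessary in general. The case $H=1$ is already the problem of learning an arbitrary distribution on $m$ letters.

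## 4 RELATED WORK

Constraint inference in IRL often concerns forbidden states, actions or features [Scobee and Sastry, 2020]. X-MEN [Ding and Xue, 2022] accepts arbitrary trajectory constraints at the price of an NP oracle. We use its model but none of its analysis.

When the automaton or grammar is given, approximate sampling is possible in polynomial time. This was proved for automata by Arenas et al. [2021] and for grammars by Meel and de Colnet [2024], improving the quasi-polynomial bound of Gore et al. [1997]. These algorithms need the representation. Learning such languages under arbitrary example distributions is cryptographically hard, even with membership queries [Angluin and Kharitonov, 1995]. We avoid that task by keeping the checker available during generation.

The closest black-box result is that of Fotakis et al. [2020], who learn truncated product distributions when single-bit changes are often feasible. Our constraints may forbid every such change. De et al. [2015] learn to sample solutions of halfspaces in polynomial time, and of DNFs in quasi-polynomial time, from examples alone. Kakade et al. [2023] and Liu and Moitra [2025] learn low-rank sequence models from conditional queries. A checker does not directly answer such queries, and context-free models can have exponential rank. Koehler et al. [2025] use data to initialize chains with few slow modes. Kalavasis et al. [2026] and Risteski and Vuong [2026] study further computational aspects of learning to sample. We know of no earlier polynomial-time result for unknown context-free constraints.

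The exchange move itself is classical. It appears in population genetics [Rabani et al., 1998], evolutionary Monte Carlo [Liang and Wong, 2000] and grammatical inference [Clark and Eyraud, 2007]. Caputo and Sinclair [2024] use recombination to sample high-temperature Ising models without knowing their external fields. Our contribution is the guarantee for hidden, ambiguous grammars with arbitrary weights.

The proofs borrow four tools:

- the entropy method for random walks [Benjamini et al., 2015], in Lemma 1;
- canonical paths [Sinclair, 1992], which motivate our assembly argument;
- bridge ratios [Bennett, 1976], in Theorem 2;
- the second moment calculation for broken samples [Bai and Hsing, 2005; Jiao et al., 2025], in Theorem 3.

## 5 EXAMPLES AND LIMITS

Our results are theoretical, and we report no experiments.

### 5.1 Navigation

The constraints considered by Ding and Xue [2022] include forbidden cells, a mandatory waypoint, a bound on repeated actions, and spending half of the time in a region. Each of their tasks has an automaton with $O(H)$ states, so Theorem 3 applies.

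For the tethered robot, draw disjoint rays from the obstacles and record the signed crossings. The cable is free exactly when the recorded word cancels to the empty word. This is a context-free condition, although with two obstacles an automaton needs exponentially many states in $H$. Last-in-first-out delivery and retracing an outbound route are also context-free. Theorems 1 and 2 cover these constraints and their unions. Intersections of many constraints may require exponentially large grammars.

### 5.2 What Remains Hard

Let $\varphi$ be a formula on $n$ variables with a unique solution $z^*$. Finding $z^*$ in randomized polynomial time would imply NP = RP [Valiant and Vazirani, 1986]. The set $\{z^*\}$ has an efficient checker and a grammar of size $O(n)$. Demonstrations are therefore essential.

Likelihood maximization can remain hard even with demonstrations. Fix $i$, put $\sigma=2z_i^*-1$, and let $\mathcal F=\{(0,0^n),(\sigma,z^*)\}$, which can be checked using $\varphi$. Take the first letter as the only feature, with $D\equiv1$ and $\theta^*=-n\sigma$.

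With high probability, polynomially many demonstrations all equal $(0,0^n)$, so they can be simulated. If $\hat\theta\sigma\ge0$, then $\mathrm{KL}(P_{\theta^*}\|P_{\hat\theta})\ge\ln2-o(1)$. A learner with optimality gap at most $1/2$ would thus reveal each bit of $z^*$. Imitation on these instances is easy.

## 6 CONCLUSION

We showed that demonstrations and a feasibility checker can replace the NP oracle in constrained maximum entropy IRL, for every constraint with a small context-free grammar. The imitation guarantee is model-free and allows any Markov reward.

Three limitations remain. The polynomials in Theorems 1 and 2 are large. We assume that the demonstrator follows the maximum entropy model. Finally, like X-MEN, we generate whole trajectories from that model, which is weaker than a feedback policy that is safe under every random transition.

# Appendix

## A Proof of Theorem 1

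Fix one parse tree $\mathcal T(x)$ for each $x\in L(G)$. It has $k=2H-1$ nodes, and their blocks are distinct. For a nonterminal $g$ and a rule $\rho$ for $g$, define

$$O_g=\{c\in\Sigma^{[H]\setminus B_g}:\{c\}\times Y_g\subseteq\mathcal F\},\qquad \mathcal F_g=O_g\times Y_g,\qquad\mathcal F_\rho=O_g\times Y_\rho .$$

Then $\mathcal F_\rho\subseteq\mathcal F_g\subseteq\mathcal F$. If $\rho$ occurs in $\mathcal T(x)$, then $x\in\mathcal F_\rho$. By (1), conditioning $P$ on one of these product sets makes its factors independent, each distributed in proportion to $w$.

We need two lemmas. The first does not assume irreducibility.

**Lemma 1.** *Let $Q$ be a Markov kernel on a finite set $\Omega$ with stationary distribution $\pi$. Put $M=(I+Q)/2$ and $d_K(z,z')=\mathrm{TV}(M^K(z,\cdot),M^K(z',\cdot))$. Then*

$$\sum_{z,z'}\pi(z)Q(z,z')\,d_K(z,z')^2\le\frac{2\ln|\Omega|}K .$$

*Proof.* Let $Z_0,Z_1,\dots$ be the stationary chain with kernel $M$. For $t\ge1$, the Markov property and stationarity give

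$$\Delta_t:=I(Z_1;Z_t\mid Z_0)=I(Z_0;Z_{t-1})-I(Z_0;Z_t).$$

The $\Delta_t$ are nonincreasing by data processing, and their sum is at most $\ln|\Omega|$. Hence $\Delta_{K+1}\le\ln|\Omega|/K$.

Write $\kappa(z,z')=\mathrm{KL}(M^K(z',\cdot)\,\|\,M^{K+1}(z,\cdot))$. Then

$$2\Delta_{K+1}=\sum_{z,z'}\pi(z)Q(z,z')\,[\kappa(z,z)+\kappa(z,z')].$$

The bracket is at least $d_K(z,z')^2$, by the triangle inequality and Pinsker's inequality. ∎

**Lemma 2.** *Let $g_1,\dots,g_j$ have disjoint blocks $B_1,\dots,B_j$. Let $E$ be a set of strings $x$ such that $\mathcal T(x)$ contains all of these nonterminals. For any $y_i\in Y_{g_i}$,*

$$P\big(x\in E\text{ and }x_{B_i}=y_i\text{ for all }i\big)\le\prod_i\frac{w(y_i)}{w(Y_{g_i})}.$$

*Proof.* Let $O$ be the projection of $E$ onto the positions outside the blocks. The $j$ subtrees can be replaced simultaneously, so $O\times\prod_iY_{g_i}\subseteq\mathcal F$. Thus $w(O)\prod_iw(Y_{g_i})\le w(\mathcal F)$. The probability in question is at most $w(O)\prod_iw(y_i)/w(\mathcal F)$. ∎

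*Proof of Theorem 1.*

**Step 1: time reversal.** Each triple $(i,j,B)$ defines a *move* on $\mathcal F^N$, which performs the swap if it is legal and otherwise does nothing. Every move is an involution that preserves $\pi$. Let $Q$ apply a uniformly random move. SPLICE runs the reversible kernel $M=(I+Q)/2$.

Let $\pi_x$ be the law of a population with $x$ in a uniformly random position and independent draws from $P$ elsewhere. By reversibility, the probability that the data equal $z$ and the output equals $x$ is $P(x)(\pi_xM^K)(z)$. Since $\pi M^K=\pi$,

$$\mathbb E_X\mathrm{TV}(\hat P_X,P)=\mathbb E_{x\sim P}\,\mathrm{TV}(\pi_xM^K,\pi M^K).\tag{2}$$

Let $d^*(z)$ be the maximum of $d_K(z,z')$ over populations $z'$ one move away from $z$. There are $N^2|\mathcal B|$ moves, and $\ln|\mathcal F^N|\le NH\ln|\Sigma|$. Lemma 1 gives

$$\mathbb E_\pi\,d^*(z)^2\le\frac{2N^3|\mathcal B|H\ln|\Sigma|}K\le\frac{\epsilon^2}{100H^2}.\tag{3}$$

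Put $p=\epsilon/(3m)$. Call $x$ *good* if $x\in L(G)$ and $P(\mathcal F_\rho)\ge p$ for every rule $\rho$ in $\mathcal T(x)$. A union bound gives $P(x\text{ is not good})\le\eta+\epsilon/3$.

**Step 2: assembling a good string.** Fix a good $x$. Number the nodes of $\mathcal T(x)$ as $1,\dots,k$, with children before parents. Node $v$ has nonterminal $g_v$, rule $\rho_v$ and block $B_v$. Independently draw

$$c_v\sim w|_{O_{g_v}},\qquad y_v\sim w|_{Y_{g_v}}\qquad(v\in[k]).$$

We keep one string in a slot for each node. If $v$ is internal, write $l,r$ for its children. Slot $v$ is always in one of four states.

| State | Content of slot $v$ |
|---|---|
| waiting | $(c_v,\;y_l,\;y_r)$ |
| half built | $(c_v,\;x_{B_l},\;y_r)$ |
| built | $(c_v,\;x_{B_v})$ |
| spent | $(c_v,\;y_v)$ |

Initially the leaves are built and the internal nodes are waiting. Process the internal nodes in increasing order. At node $v$, swap block $B_l$ between slots $v$ and $l$, and then swap block $B_r$ between slots $v$ and $r$. This makes $v$ built and both children spent. Every string in the table lies in $\mathcal F_{g_v}$, so all $2H-2$ swaps are legal.

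Place the slots in the population by a uniformly random injection $\iota:[k]\to[N]$. Fill the other positions with independent draws from $P$. This gives populations $W_0,\dots,W_{2H-2}$, with consecutive ones related by a move.

**Step 3: the endpoints.** Given $x$, the initial slots are independent with laws $P(\cdot\mid\mathcal F_{\rho_v})$. At the end, the root slot holds $x$, and the others are independent with laws $P(\cdot\mid\mathcal F_{g_v})$.

Suppose one draw from $P(\cdot\mid E)$ is placed uniformly among $n-1$ independent draws from $P$. The density of the result with respect to $P^{\otimes n}$ is $\sum_i\mathbf 1[z_i\in E]/(nP(E))$. Its variance is at most $1/(nP(E))$, so the total variation distance is at most $\frac12(nP(E))^{-1/2}$.

Replace the slot laws by $P$ one at a time, each time conditioning on the positions and contents of the other slots. With $n=N-k+1\ge N/2$, this yields

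$$\mathrm{TV}(\mathrm{Law}(W_0\mid x),\pi)+\mathrm{TV}(\mathrm{Law}(W_{2H-2}\mid x),\pi_x)\le\sum_v\big(nP(\mathcal F_{\rho_v})\big)^{-1/2}.$$

A rule $\rho$ occurs at most once in $\mathcal T(x)$, and it occurs with probability at most $P(\mathcal F_\rho)$. Hence $\mathbb E[\mathbf 1_{\rm good}\sum_v1/P(\mathcal F_{\rho_v})]\le m$. By Cauchy–Schwarz, the expected endpoint error on good $x$ is at most

$$\sqrt{km/n}\le\sqrt{4Hm/N}\le\epsilon/3.\tag{4}$$

**Step 4: the intermediate populations.** Fix a time $s$ and let $x\sim P$. Let $\mu$ be the subprobability law of the $k$ slot contents at time $s$, on the event that $x$ is good. We claim that its marginal on every $J\subseteq[k]$ satisfies

$$\mu_J\le\Lambda^{|J|}P^{\otimes J},\qquad\Lambda=4m/p=12m^2/\epsilon.\tag{5}$$

Fix the rule and the state of every slot in $J$. There are at most $(4m)^{|J|}$ choices. Each choice defines a set $E$ of good strings $x$, which we may assume is nonempty.

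The pieces of $x$ held in these slots lie on disjoint blocks of $\mathcal T(x)$, and the choice determines their nonterminals. By Lemma 2, their joint law on $E$ is dominated by independent draws from the corresponding distributions $w|_{Y_g}$. The other pieces in these slots are distinct variables $c_v$ and $y_v$. Given $x$, they are independent, and the choice determines their laws.

The joint law of the slots on $E$ is therefore dominated by a product measure. Its factor is $P(\cdot\mid\mathcal F_{\rho_v})$ for a waiting or half-built slot, and $P(\cdot\mid\mathcal F_{g_v})$ for a built or spent slot. Each factor is at most $P/p$. Summing over the choices proves (5).

Let $h=d\mu/dP^{\otimes k}$, and let $\nu_s$ be the law of $W_s$ on the good event. Then $(d\nu_s/d\pi)(z)=\mathbb E_\iota h(z_\iota)$.

Suppose the images of two injections $\iota,\iota'$ share $u$ positions. Integrating out the unshared positions leaves two marginal densities of $\mu$. One is at most $\Lambda^u$ by (5), and the other integrates to at most one. Thus $\mathbb E_\pi[h(z_\iota)h(z_{\iota'})]\le\Lambda^u$.

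For independent uniform injections, $\mathbb E\binom uj\le\binom kj(k/N)^j$. It follows that

$$\Big\|\frac{d\nu_s}{d\pi}\Big\|_{L^2(\pi)}^2\le\mathbb E\Lambda^u\le\Big(1+\frac{\Lambda k}N\Big)^k\le e^{\Lambda k^2/N}\le e.\tag{6}$$

**Step 5: conclusion.** By Cauchy–Schwarz, (3) and (6),

$$\mathbb E\big[\mathbf 1_{\rm good}\,d_K(W_0,W_{2H-2})\big]\le\sum_{s<2H-2}\int d^*\,d\nu_s\le2H\sqrt e\,\frac{\epsilon}{10H}\le\frac\epsilon3 .$$

For good $x$, the distance $\mathrm{TV}(\pi_xM^K,\pi M^K)$ is at most the two endpoint errors plus $\mathbb E[d_K(W_0,W_{2H-2})\mid x]$. This follows from contraction and convexity of total variation. Adding (4) and the probability that $x$ is not good,, we bound (2) by $\eta+\epsilon$. ∎

## B Proof of Theorem 2

Set aside a *panel* of $n$ demonstrations. For a block $B$, let $A_B\subseteq\mathcal F$ consist of the strings that are exchangeable at $B$ with some panel member. Membership in $A_B$ can be tested with the checker.

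Write a string as $(c,y)$, where $y$ is its part on $B$. For $x=(c,y)\in A_B$, define

$$A_B(x)=\{y':(c,y')\in A_B\},\qquad\mu_B^x=w|_{A_B(x)}.$$

We first show how to sample from $\mu_B^x$ without knowing $w$. Define a kernel $Q$ on $A_B$ as follows. From $(c,y)$, draw a fresh demonstration $(c',y')$. Move to $(c,y')$ if the two strings are exchangeable and $(c,y')\in A_B$. Otherwise stay.

**Lemma 3.** *Let $0<\zeta<1$. Run $(I+Q)/2$ from $x$ for $K\ge2n^2H\ln|\Sigma|/\zeta^7$ steps, and let $\hat\mu_B^x$ be the law of the final content of $B$. Over the panel and an independent $x\sim P$,*

$$\mathbb E\big[\mathbf 1[x\in A_B]\,\mathrm{TV}(\hat\mu_B^x,\mu_B^x)\big]\le5\zeta .$$

*Proof.* Write $P(c)$ and $P(y)$ for the marginals, and set

$$r(c,y)=\frac{P(c,y)}{P(c)P(y)},\qquad a(c)=P(A_B\mid c),\qquad h(y,y')=\sum_{c':(c',y)\in\mathcal F}P(c'\mid y').$$

Exchangeable strings satisfy $P(c',y')=P(c,y')P(c',y)/P(c,y)$. Summing over $(c',y')$ shows that a random demonstration is exchangeable with $(c,y)$ with probability at most $1/r(c,y)$. Therefore

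$$\Pr_{\rm panel}[(c,y)\in A_B]\le n/r(c,y).\tag{7}$$

For distinct $(c,y),(c,y')\in A_B$, the transition probability is

$$P(y')h(y,y')=\frac{w(y')}{w(\mathcal F)}\sum_{c':\,(c',y),(c',y')\in\mathcal F}w(c').$$

Thus $Q$ is reversible for $P(\cdot\mid A_B)$, and it preserves each $\mu_B^x$. By convexity, the quantity to be bounded is at most the panel expectation of

$$\sum\phi(c,y,y')\,d_K\big((c,y),(c,y')\big),\qquad \phi(c,y,y')=\frac{P(c,y)P(c,y')}{P(c)a(c)}.$$

The sum is over triples with $(c,y),(c,y')\in A_B$. Both marginals of $\phi$ equal $P$ restricted to $A_B$. We discard three sets of triples.

1. Those with $a(c)<\zeta$ have $\phi$-mass at most $\zeta$.
2. Those with $r(c,y)>n/\zeta$ or $r(c,y')>n/\zeta$ have expected mass at most $2\zeta$, by (7).
3. The others satisfy $\phi\le(n/\zeta^2)P(c,y')P(y)\mathbf 1[(c,y)\in\mathcal F]$. Summing over $c$ gives at most $(n/\zeta^2)P(y)P(y')h(y,y')$. So those with $h(y,y')<\zeta^3/n$ have mass at most $\zeta$.

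On the remaining triples,

$$\frac{\phi(c,y,y')}{P(c,y)\,P(y')h(y,y')}=\frac{r(c,y')}{a(c)h(y,y')}\le\frac{n^2}{\zeta^5}.$$

By Cauchy–Schwarz and Lemma 1, they contribute at most $\sqrt{2n^2H\ln|\Sigma|/(\zeta^5K)}\le\zeta$. ∎

*Proof of Theorem 2.* Put $u=\delta/(4m)$ and $n=\lceil1/u\rceil$. Call a block $B$ *active* if $x\in A_B$, and let $Z_B=w(A_B(x))$. The block $[H]$ is active, with $Z_{[H]}=w(\mathcal F)$.

**Step 1: an exact identity.** For an active singleton, define

$$\lambda_t=\mu^x_{\{t\}}(x_t)=w_t(x_t)/Z_{\{t\}}.$$

For a split $B=B'\sqcup B''$ with all three blocks active, let $E=A_B(x)\cap(A_{B'}(x)\times A_{B''}(x))$, and define

$$\alpha=\mu_B^x(E),\qquad\beta=(\mu_{B'}^x\otimes\mu_{B''}^x)(E).$$

The set $E$ contains $x_B$, and $\alpha/\beta=Z_{B'}Z_{B''}/Z_B$. Take any binary tree of active blocks that splits $[H]$ into singletons. Telescoping gives

$$P(x)=\prod_{t=1}^H\lambda_t\prod_{\text{splits}}\frac\alpha\beta.\tag{8}$$

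**Step 2: one tree has no small factors.** Fix a rule $\rho$, and let $c$ be the part of $x$ outside its block. Then

$$\Pr[x\in\mathcal F_\rho,\ P(\mathcal F_\rho\mid c)<u]\le u .$$

The probability that $x\in\mathcal F_\rho$ while the panel misses $\mathcal F_\rho$ is $P(\mathcal F_\rho)(1-P(\mathcal F_\rho))^n\le u$. So with probability at least $1-\eta-\delta/2$, we have $x\in L(G)$ and neither event occurs for any rule.

In that case consider a node $v$ of $\mathcal T(x)$. Any two members of $\mathcal F_{g_v}$ are exchangeable at $B_v$, and the panel contains such a member. Hence $B_v$ is active, $Y_{g_v}\subseteq A_{B_v}(x)$, and $\mu_{B_v}^x(Y_{\rho_v})\ge u$.

At a leaf this gives $\lambda_t\ge u$. At an internal node, $E$ contains $Y_{\rho_v}=Y_{g_l}\times Y_{g_r}$, so $\alpha\ge u$ and $\beta\ge u^2$.

**Step 3: the algorithm.** There are at most $3|\mathcal B|^2$ probabilities $\lambda_t,\alpha,\beta$, and each concerns an event that we can test. Put

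$$\xi=\frac{\epsilon u^2}{12H},\qquad q=\Big\lceil\frac{\ln(24|\mathcal B|^2/\delta)}{2\xi^2}\Big\rceil,\qquad\zeta=\frac{\delta}{20q|\mathcal B|}.$$

For each active block, draw $q$ samples by independent runs of the chain in Lemma 3. Use them to estimate all the probabilities. Except with probability $\delta/4$, these samples can be coupled to exact ones. By Hoeffding's inequality, all estimates then have error at most $\xi$, except with a further probability $\delta/4$.

Dynamic programming over the blocks finds a tree of active blocks whose estimates are all at least $u^2/2$. Such a tree exists by Step 2. Output the logarithm of the estimated product (8).

On the chosen tree every true factor is at least $u^2/4$, so each logarithm has error at most $4\xi/u^2$. There are fewer than $3H$ factors, and the total error is at most $\epsilon$. All parameters are polynomial as claimed. ∎

## C Proof of Corollary 1

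Take $n=O((d/\delta)\ln(2/\delta))$ demonstrations $\tau^1,\dots,\tau^n$. Open halfspaces of $\mathbb R^d$ have VC dimension $d+1$. By the $\epsilon$-net theorem [Blumer et al., 1989], with probability at least $1-\delta/2$, every open halfspace of probability greater than $\delta/2$ contains some $f(\tau^i)$.

Apply Theorem 2 to each $\tau^i$ with failure probability $\delta/(2n)$, obtaining $\ell_i$. Solve the linear inequalities

$$\big|\hat\theta^\top f(\tau^i)+\ln D(\tau^i)-\hat b-\ell_i\big|\le\epsilon\qquad(i\in[n]).$$

When all the estimates are accurate, $(\theta^*,\ln Z)$ is a solution. For any solution, put $v=\hat\theta-\theta^*$. The affine function $v^\top f-(\hat b-\ln Z)$ lies in $[-2\epsilon,2\epsilon]$ at every sample. Applying the net property to the two halfspaces outside this slab proves the first claim.

For independent $\tau,\tau'\sim P$, the first claim gives

$$\lambda\|v\|^2\le\tfrac12\mathbb E\big(v^\top(f(\tau)-f(\tau'))\big)^2\le8\epsilon^2+4\delta F^2\|v\|^2 .$$

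Since $\delta\le\lambda/(8F^2)$, we obtain $\|v\|^2\le16\epsilon^2/\lambda$. Finally, Hoeffding's lemma gives

$$\mathrm{KL}(P_{\theta^*}\|P_{\hat\theta})=\ln\mathbb E_Pe^{v^\top f}-\mathbb E_P\,v^\top f\le\tfrac12F^2\|v\|^2\le8F^2\epsilon^2/\lambda.\qquad∎$$

## D Proof of Theorem 3

Let $\mathcal Y_t$ be the multiset of suffixes starting at position $t$. Before step $t$ of the sweep, it is still the corresponding multiset in $X$.

The measure $\pi$ is constant on feasible populations with given ordered prefixes of length $t-1$ and given $\mathcal Y_t$. Each such population arises from the same number of matchings. Step $t$ therefore resamples from $\pi$ conditioned on these data, and so it preserves $\pi$.

Let $\mathbf z$ be the final population, viewed as an $N\times H$ array. Its column $\mathbf z^t$ is fixed at step $t$. Given the earlier columns, it depends on $X$ only through $\mathcal Y_t$. Hence

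$$I(\mathbf z;X)=\sum_tI(\mathbf z^t;\mathcal Y_t\mid\mathbf z^{<t})\le\sum_tI(\mathbf z^{\le t};\mathcal Y_t).\tag{9}$$

Fix $t$, and let $m_t$ be the number of automaton edges entering layer $t$. For $x\sim P$, consider the overlapping pair $(u,v)=(x_{\le t},x_{\ge t})$. Put $r(u,v)=P(u,v)/(P(u)P(v))$.

The strings accepted through an edge $e$ entering layer $t$ form a product $\mathcal F_e$ of a prefix set, one letter and a suffix set. For $x\in\mathcal F_e$, equation (1) gives $P(u)P(v)\ge P(x)P(\mathcal F_e)$. These sets cover $\mathcal F$, so $\mathbb E_Pr\le m_t$.

The pair $(\mathbf z^{\le t},\mathcal Y_t)$ is determined by the population just after step $t$, which has law $\pi$. List $\mathcal Y_t$ in uniformly random order. The density of the pair with respect to the product of its marginals is then

$$\mathcal L=\mathbb E_\sigma\prod_{i=1}^Nr(u_i,v_{\sigma(i)}),$$

where $\sigma$ is a uniform permutation.

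Let $\Gamma(u,u')=\sum_vP(v\mid u)P(u'\mid v)$. This kernel has eigenvalues in $[0,1]$, and its trace is $\mathbb E_Pr\le m_t$. Expanding $\mathcal L^2$ and integrating under the product of the marginals gives

$$\mathbb E\mathcal L^2=\mathbb E_\sigma\prod_{\text{cycles }\omega\text{ of }\sigma}\operatorname{tr}\Gamma^{|\omega|}\le\mathbb E_\sigma m_t^{\#\text{cycles}(\sigma)}=\binom{N+m_t-1}{N}\le(N+1)^{m_t}.$$

By Jensen's inequality, the $t$-th term on the right of (9) is at most $m_t\ln(N+1)$. Therefore $I(\mathbf z;X)\le m\ln(N+1)$.

The rows $z_i$ of $\mathbf z$ are independent with law $P$. Convexity of KL divergence and this independence give

$$\mathbb E_X\mathrm{KL}(\hat P_X\|P)\le\frac1N\sum_iI(z_i;X)\le\frac{I(\mathbf z;X)}N\le\frac{m\ln(N+1)}N.\qquad∎$$
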